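\documentclass[11pt,reqno]{amsart}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\begin{document}

\title[Beam Tracking with a Long Propagation Delay]{Cooperative Optical Beam Tracking\\ with a Long Propagation Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In cooperative beam tracking, each of two stations corrects its pointing from the photons sent by the other. We ask how the time of flight of these photons affects the link. We assume identical stations with Gaussian beams of constant power, independent Brownian pointing drifts, ideal detectors and actuators, and a known line-of-sight. At any power, an initially aligned link with a sufficiently long delay~$\tau$ can keep its mean photon rate bounded below for a time exponential in~$\tau$. For such delays, and horizons between~$\tau^2$ and this time, we find the optimal rate as the normalized peak rate~$\nu$ tends to zero. It is $\exp(-(\gamma_0+o(1))/\nu)$, where $\gamma_0\in[2\log2,\pi/2]$ is the blow-up time of an explicit system of differential equations. For controls that move only at detections, the exponent is instead $f_c/(1-f_c)\in[2.47,3]$, where~$f_c$ is the threshold of the anisotropic Bak--Sneppen model.
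\end{abstract}

\maketitle

\section{Introduction}
The two ends of a free-space optical link can keep their narrow beams aligned by using each other's light as a beacon. This arrangement, called \textit{cooperative beam tracking}, is fragile in weak light. A station that drifts off target deprives its partner of measurements. The partner then drifts as well, and the link may fall dark.

Komaee~\cite{Komaee07} formulated cooperative tracking as a stochastic control problem with space-time Poisson observations and with the received energy as its objective. Using the filter of Rhodes and Snyder~\cite{RhodesSnyder}, he proposed the law that keeps the estimated pointing error at zero. That paper neglects the propagation delay. Related alignment problems are treated in~\cite{KKN07,KomaeeThesis}, and a delay appears in the cooperative model of~\cite{KKNposter}. We know of no earlier determination of how long a delayed link of this kind stays aligned, or of the energy that it can deliver in the long run.

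We answer both questions, to exponential order in weak light, for stations with independent Brownian pointing drifts, ideal hardware, and a long delay. The delay turns out to help. Without it, the mean photon rate of a weak link decays at least as a power of the horizon under every control. With it, a positive rate can be kept for a time exponential in the delay. A single exponent governs both the optimal rate and the logarithm of this time. We also find the exponent for controls that move only at detections, a class that contains the law of~\cite{Komaee07}. It is strictly larger, so these controls lose a factor exponential in the inverse power.

The second exponent is given by the threshold of the anisotropic version of the Bak--Sneppen model of evolution~\cite{BakSneppen}. Maslov \textit{et~al.}~\cite{Maslov} found a closed equation for the range of its avalanches. H\'enard~\cite{Henard} analyzed that equation rigorously and proved that the thresholds for infinite mean range and for infinite avalanches coincide. We include proofs of the facts about this model that we use, and claim no novelty for them. Our contribution is the reduction of the control problem to avalanches, with a converse valid for all controls and a matching construction at positive power.

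Several ideas come from elsewhere. Widely separated waiting times were the original motivation for extremal dynamics~\cite{BakSneppen}. Reading a long delay as a spatial coordinate is familiar in nonlinear optics~\cite{Arecchi}. We use the duality of additive processes~\cite{Harris} and the contour method of oriented percolation~\cite{Durrett}. Survival at arbitrarily weak coupling also occurs in contact processes with heavy-tailed renewals~\cite{Fontes}.

\section{System Description}
Each of the stations~$a$ and~$b$ carries a laser and a position-sensitive photodetector on one steerable platform, as in~\cite{Komaee07}. The pointing error of a station has two effects. It displaces the spot of light on the station's own detector, and it attenuates the light that reaches the other station. The first effect is immediate, while the second is felt one propagation delay later.

We assume that the motion of the line-of-sight, including the point-ahead angle, is known and compensated. The remaining disturbance is the attitude drift of each platform, and the two drifts are independent. There is no fading and no background light. The detectors have infinite area and resolution, and the steering is unconstrained. These idealizations of the hardware are also made in~\cite{Komaee07}.

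Informally, the photons in flight store the alignment of the link. A station that has drifted away is brought back by the next photon to arrive, and that photon may have been sent long before. In the plane, a diffusing beam is on target at time~$t$ with probability of order~$1/t$, which is not integrable. Hence one correction produces more than one photon on average, however weak the beam. The difficulty is that these photons come in clusters, and a cluster is worth little more to the receiver than a single photon.

\section{The Model}
The pointing error of station~$i=a,b$ is
\begin{equation}\label{State}
x_t^i=w_t^i+U_t^i\in\mathbb{R}^2,\qquad t\ge0,
\end{equation}
where~$w^a$ and~$w^b$ are independent standard planar Wiener processes and~$U^i$ is the accumulated control. The link is initially aligned, in the sense that $x_t^i=0$ for~$t<0$. Let~$\tau$ be the delay, and let~$\varphi_R$ be the centered Gaussian density with covariance~$RI$, where $R>0$ is fixed. For $(i,j)=(a,b),(b,a)$, detector~$i$ records a photon at time~$t\ge0$ and location~$r\in\mathbb{R}^2$ at the rate
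\begin{equation}\label{Rate}
\nu\exp\bigl(-\|x_{t-\tau}^j\|^2/2\bigr)\,\varphi_R\bigl(r-x_{t-}^i\bigr).
\end{equation}

For $\tau=0$ this is the model of~\cite{Komaee07} with $A_t=0$, $B_t=C_t=I$, $D_t=\sigma I$, and attenuation $\exp(-\rho\|x\|^2)$. We have taken $(2\rho)^{-1/2}$ as the unit of length and $(2\rho\sigma^2)^{-1}$ as the unit of time. Thus~$\nu$ is the mean number of photons that an aligned beam delivers in the time it takes to drift by its own width.

By a \textit{departure} we mean the instant at which a photon that will be detected leaves its station. The departures of station~$j$ are constructed by thinning an independent Poisson process of rate~$\nu$, with retention probability $\exp(-\|x_{t-}^j\|^2/2)$. Each is detected a time~$\tau$ later.

The controls are \textit{admissible} if each~$U^i$ is right continuous with left limits, and~$U_t^i$ is a measurable function of~$t$, of the record of detector~$i$ on~$[0,t]$, and of a private random seed. They are \textit{holding} controls if, in addition, each~$U^i$ changes only at the detection times of station~$i$. The objective is the expected number of detections,
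\begin{equation}\label{Objective}
J(T)=\E\int_0^T\nu\Bigl(e^{-\|x_{t-\tau}^a\|^2/2}+e^{-\|x_{t-\tau}^b\|^2/2}\Bigr)dt.
\end{equation}
We write~$J_0^*(T)$ for its supremum over all admissible controls and~$J_1^*(T)$ for its supremum over holding controls. Since~$J(T)$ is an average over the seeds, deterministic controls have the same suprema.

\section{The Control Problem}
We first define the two exponents. For $\chi\in\{0,1\}$, put $p_0=p_1=1$ and solve the triangular system
\begin{equation}\label{ODE}
\frac{dp_n}{ds}=\sum_{k=1-\chi}^{n-1}(p_k-p_n)\,p_{n-k},\qquad p_n(0)=0,\qquad n\ge2.
\end{equation}
Let
\begin{equation}\label{Exponents}
\beta_\chi=\sup\Bigl\{s\ge0:\sum_{n\ge1}p_n(s)<\infty\Bigr\},\qquad
\gamma_0=\beta_0,\qquad\gamma_1=e^{\beta_1}-1.
\end{equation}
For $\chi=1$, \eqref{ODE} is the avalanche equation of~\cite{Maslov,Henard}. The threshold of the anisotropic Bak--Sneppen model with uniform fitnesses is $f_c=1-e^{-\beta_1}$, so that $\gamma_1=f_c/(1-f_c)$.

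\begin{theorem}\label{Main}
Fix $R>0$, $\chi\in\{0,1\}$, and $0<\delta<1$, and put
\begin{equation*}
L_\pm=\exp\bigl((\gamma_\chi\pm\delta)/\nu\bigr).
\end{equation*}
There is $\nu_0>0$ such that, for every $0<\nu\le\nu_0$ and every delay $\tau\ge L_+$,
\begin{align}
J_\chi^*(T)&\ge T/L_+&&\text{for }2\tau\le T\le\exp(\tau/L_+),\label{Lower}\\
J_\chi^*(T)&\le T/L_-&&\text{for }T\ge\tau^2,\label{Upper}\\
J_\chi^*(T)&\le\exp(\tau/L_-)\,(1+T)^{4\nu}&&\text{for }T\ge0.\label{Collapse}
\end{align}
The lower bound is achieved by a law that does not depend on~$\nu$, $\tau$, or~$T$. Moreover,
\begin{equation}\label{Numbers}
2\log2\le\gamma_0\le\pi/2,\qquad(1+\sqrt2)^{\sqrt2}-1\le\gamma_1\le3.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in appendix~\ref{Proof}.
\end{proof}

For $\tau^2\le T\le\exp(\tau/L_+)$, the optimal rate thus lies between~$1/L_+$ and~$1/L_-$. For $T\ge\exp(4\tau/L_-)$ and $\nu\le1/16$, \eqref{Collapse} gives $J_\chi^*(T)\le\sqrt{1+T}$. In this sense the logarithm of the lifetime of the link is $\tau\exp(-(\gamma_\chi+o(1))/\nu)$.

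\begin{corollary}\label{DelayHelps}
For every $\nu>0$ there are $c>0$ and a holding law such that $J(T)\ge cT$ whenever $\tau\ge1/c$ and $2\tau\le T\le e^{c\tau}$. In contrast, if $\tau=0$ and~$\nu$ is sufficiently small, then $J_0^*(T)\le(1+T)^{4\nu}$ for all~$T$.
\end{corollary}
\begin{proof}
Use the law~\eqref{HoldLaw} below. The proof of~\eqref{Lower} uses the actual photon rate only through the upper bound~\eqref{GapLower} on void probabilities and through the initial stream of photons. Raising the rate decreases the void probabilities and enlarges the stream. Hence~\eqref{Lower} holds at any~$\nu$, with~$L_+$ evaluated at $\min(\nu,\nu_0)$.

Let $\tau=0$. From time zero or from any detection, the stations evolve independently until the next detection. By~\eqref{GapUpper}, there is none for a further time~$T$ with conditional probability at least $(1+T)^{-4\nu}$. The number of detections in~$[0,T]$ is therefore dominated by a geometric variable with mean at most $(1+T)^{4\nu}$.
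\end{proof}

In the present model, the law of~\cite{Komaee07} reads
\begin{equation}\label{Centering}
dU_t^i=-M_t^i\int_{\mathbb{R}^2}r\,N^i(dt\times dr),
\end{equation}
where~$N^i$ is the detector output and~$M_t^i$ is the filter gain, computed from the earlier detection times.

\begin{corollary}
Take $\delta=0.003$ and $\chi=1$ in the definition of~$L_+$. If~$\nu$ is sufficiently small, $\tau\ge L_+$, and $\tau^2\le T\le\exp(\tau/L_+)$, then every holding law, and in particular~\eqref{Centering}, satisfies
\begin{equation*}
J(T)\le e^{-0.9/\nu}J_0^*(T).
\end{equation*}
\end{corollary}
\begin{proof}
By~\eqref{Numbers}, $\gamma_1-\gamma_0>0.907$. Combine~\eqref{Upper} for $\chi=1$ with~\eqref{Lower} for $\chi=0$.
\end{proof}

\begin{remark}
Simulations put~$f_c$ near~$0.724$~\cite{GarciaDickman}, which would give $\gamma_1\approx2.62$. We do not use this value.
\end{remark}
\begin{remark}
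For the particular gain in~\eqref{Centering} we prove only the upper bounds. The exponent~$\gamma_1$ is attained with gain one.
\end{remark}

We now give the laws that achieve~\eqref{Lower}. Until its first detection a station keeps $U=0$. After a detection at time~$\theta$ and location~$r$, and until the next one, it uses
\begin{align}
U_{\theta+t}&=U_{\theta-}-r&&(\chi=1),\label{HoldLaw}\\
U_{\theta+t}&=U_{\theta-}-r+\sqrt{\alpha^{-1}-R}\;Z_{-1}+\sqrt{\alpha t}\;Z_{\lfloor t\rfloor}&&(\chi=0).\label{DitherLaw}
\end{align}
Here $Z_{-1},Z_0,Z_1,\ldots$ are independent standard Gaussian vectors, drawn afresh at each detection. The constant $\alpha<\min(1/4,1/R)$ is positive and is chosen small in terms of~$\delta$.

\begin{lemma}\label{Regeneration}
Let~$B$ be a standard planar Wiener process. Given the history before a detection at time~$\theta$, the error~$x_{\theta+t}$ evolves until the next detection as an independent copy of
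\begin{equation*}
X_t=B_{R+t}\quad\text{under~\eqref{HoldLaw}},\qquad
X_t=B_{\alpha^{-1}+t}+\sqrt{\alpha t}\,Z_{\lfloor t\rfloor}\quad\text{under~\eqref{DitherLaw}}.
\end{equation*}
\end{lemma}
\begin{proof}
By~\eqref{Rate}, $x_{\theta-}-r$ is centered Gaussian with covariance~$RI$ and is independent of the earlier history. Add to it the increment $w_{\theta+t}-w_\theta$ and, in the case of~\eqref{DitherLaw}, the two dither terms.
\end{proof}

\section{Conclusion}
For an ideal link with independent Brownian pointing drifts, a long propagation delay lets cooperative tracking persist for an exponentially long time at any power. In weak light, we have determined the exponent of the optimal photon rate and of the logarithmic lifetime, both for general controls and for holding controls. The two exponents differ. A beam held still delivers its photons in clusters. A dither whose variance is a small fixed fraction of the pointing variance breaks up these clusters, and it comes arbitrarily close to the optimal exponent.

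\appendix
\section{Proof of Theorem~\ref{Main}}\label{Proof}
Write $\beta=\beta_\chi$ and
\begin{equation*}
K_\pm=\exp\bigl((\gamma_\chi\pm\delta/2)/\nu\bigr).
\end{equation*}
Throughout,~$\nu$ is sufficiently small. Neither its threshold nor the constants denoted by~$C$, $C'$ depend on~$\tau$, $T$, or the control, and these constants do not depend on~$\nu$. Steps~I and~II compare the link with a chain of simpler devices. We then establish five properties of this chain and use them in steps III--V.

A \textit{hazard} is a continuous nonincreasing function $h:[0,\infty)\to(0,\infty)$ such that $h(t)\le2\nu/(1+t)$ and $H(t)=\int_0^th$ tends to infinity. Every hazard satisfies
\begin{equation}\label{Slow}
H(t')-H(t)\le2\nu\log(t'/t),\qquad0<t\le t'.
\end{equation}

A \textit{relay} with hazard~$h$ is built from a unit-rate Poisson process of points $(t,y)\in\mathbb{R}\times(0,\infty)$. It is \textit{refreshed} at each time of a finite input set~$A$ and, if $\chi=1$, also at each of its own firings. The point~$(t,y)$ \textit{fires} if $y<h(t-t')$ for some refresh time $t'<t$. Since~$h$ is nonincreasing, the relay fires at the rate~$h(\text{age})$, where the age is the time since the last refresh. After each input, it therefore starts a new Poisson process of intensity~$h$ if $\chi=0$, and a new renewal process with hazard rate~$h$ if $\chi=1$.

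Let~$F(A)$ be the set of firing times. Each firing can be traced back to a single input, so
\begin{equation}\label{Additive}
F(A)=\bigcup_{t\in A}F(\{t\}).
\end{equation}
For a bounded Borel set $D\subset[0,\infty)$ and a planar process~$Y$, define the void probabilities
\begin{equation*}
v_h(D)=\Pr\{F(\{0\})\cap D=\emptyset\},\qquad
V_Y(D)=\E\exp\Bigl(-\nu\int_De^{-\|Y_t\|^2/2}dt\Bigr).
\end{equation*}

\medskip\noindent Step I: \textit{One interval between detections.} We construct hazards~$\overline h$ and~$\underline h$, with $\underline h\le\nu$, such that for every~$D$
\begin{align}
V_{B+z}(D)&\ge v_{\overline h}(D),\label{GapUpper}\\
V_X(D)&\le v_{\underline h}(D).\label{GapLower}
\end{align}
Here~$X$ is the process of lemma~\ref{Regeneration}. The path~$z$ is any deterministic measurable path if $\chi=0$, and any constant if $\chi=1$. In addition, for some~$s_\pm$ independent of~$\nu$,
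\begin{equation}\label{Budget}
\overline H(K_-)\le s_-<\beta<s_+\le\underline H(K_+).
\end{equation}
Put $g(t)=\nu/(1+t)$. A Gaussian integration gives, for $x\in\mathbb{R}^2$,
\begin{equation}\label{Gauss}
\E\,\nu e^{-\|x+B_t\|^2/2}=g(t)\exp\Bigl(-\frac{\|x\|^2}{2(1+t)}\Bigr)\le g(t).
\end{equation}

\textit{Inequality~\eqref{GapUpper} for $\chi=0$.} Take $\overline h=(1+2\alpha)g$, and let $v(t)=V_{B+z}(D\cap[0,t])$. In the expression for~$-v'(t)$, discard the part of the exponential after time~$\alpha t$ and condition on the path up to that time. By~\eqref{Gauss},
\begin{equation*}
-v'(t)\le\mathbf{1}_D(t)\,v(\alpha t)\,g(t)/(1-\alpha)\quad\text{for almost every }t.
\end{equation*}
Let $\Lambda=(1+2\alpha)(1-\alpha)>1$. As long as the continuous ratio $v(\alpha t)/v(t)$ has not reached~$\Lambda$, we have
\begin{equation}\label{LogDerivative}
-v'/v\le\mathbf{1}_D\overline h.
\end{equation}
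At the first time it reached~$\Lambda$, \eqref{LogDerivative} and~\eqref{Slow} would give $\log\Lambda\le2\nu\log(1/\alpha)$, which is false for small~$\nu$. Thus~\eqref{LogDerivative} holds almost everywhere, and integration gives~\eqref{GapUpper}.

\textit{Inequality~\eqref{GapLower} for $\chi=0$.} Take $\underline h(t)=(1-2\alpha)\nu/(\alpha^{-1}+t)$. In the time $u=\log(\alpha^{-1}+t)$, the process $Y_u=e^{-u/2}B_{e^u}$ is a stationary Ornstein--Uhlenbeck process. Its invariant law is standard Gaussian and its Dirichlet form is $\frac12\E\|\nabla\psi\|^2$. By~\eqref{Gauss}, the average of $\nu e^{-\|X_t\|^2/2}$ over the dither is
\begin{equation*}
\frac{\nu\,G(Y_u)}{\alpha^{-1}+t},\qquad G(y)=\alpha^{-1}e^{-\|y\|^2/(2\alpha)},\qquad\E\,G=\frac1{1+\alpha}.
\end{equation*}
Condition on~$B$. On each unit time interval apply the inequality $e^{-x}\le1-(1-\nu/2)x$, valid for $0\le x\le\nu$, and average over the independent dithers. With $\kappa=\nu(1-\nu/2)$, this yields
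\begin{equation*}
V_X(D)\le\E\exp\Bigl(-\kappa\int_{D'}G(Y_u)\,du\Bigr)\le e^{-\lambda|D'|}.
\end{equation*}
Here~$D'$ is the image of~$D$ under the time change, and
\begin{equation*}
\lambda=\inf\bigl\{\tfrac12\E\|\nabla\psi\|^2+\kappa\,\E[G\psi^2]:\E\psi^2=1\bigr\}.
\end{equation*}
When~$D'$ is a finite union of intervals, the last inequality follows by multiplying the $L^2$ norms of the self-adjoint Feynman--Kac operators. It extends to Borel sets by approximation in measure.

Let $\E\psi^2=1$, and let $d\le1$ be the standard deviation of~$\psi$. The Gaussian Poincar\'e inequality gives $\E\|\nabla\psi\|^2\ge d^2$. Expanding~$\psi$ about its mean gives $\E[(G-\E G)\psi^2]\ge-3d/\alpha$. Therefore
\begin{equation*}
\lambda\ge\frac{\kappa}{1+\alpha}-\frac{9\kappa^2}{2\alpha^2}\ge(1-2\alpha)\nu,
\end{equation*}
which proves~\eqref{GapLower}. For fixed $\eta>0$, $\overline H(e^{\eta/\nu})$ and $\underline H(e^{\eta/\nu})$ tend to $(1+2\alpha)\eta$ and $(1-2\alpha)\eta$ as $\nu\to0$. Hence~\eqref{Budget} holds if~$\alpha$ is small in terms of~$\delta$.

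\textit{Inequality~\eqref{GapUpper} for $\chi=1$.} Consider points occurring at the rate $\phi(\|B_t+z\|)$, where $\phi(x)=\nu e^{-x^2/2}$. Let~$h_{\|z\|}$ be the hazard rate of the first point, and take $\overline h=h_0$. This function is continuous and positive. It is at most~$2g$ by~\eqref{LogDerivative}, and its integral diverges because~$B$ is recurrent.

To see that it is nonincreasing, we exchange paths as in~\cite{KarlinMcGregor}. Let~$\xi$ and~$\xi'$ be independent two-dimensional Bessel processes started at~$0$ and at~$x\ge0$. Then
\begin{equation*}
\E\Bigl[\bigl(\phi(\xi_t)-\phi(\xi_t')\bigr)\exp\Bigl(-\int_0^t\bigl(\phi(\xi_u)+\phi(\xi_u')\bigr)du\Bigr)\Bigr]\ge0.
\end{equation*}
Indeed, paths that meet by time~$t$ contribute zero by symmetry, and otherwise $\xi_t<\xi_t'$. Thus $h_0(t)\ge h_x(t)$. By the Markov property, $h_0(t+t')$ is a weighted average of~$h_x(t)$ over~$x$, so $h_0(t+t')\le h_0(t)$.

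Now start a Bessel process at zero and return it to zero at each of its points. These points form a renewal process with hazard rate~$\overline h$. This Bessel process can be coupled to stay below $\|B_t+z\|$, by letting the two move together from each meeting until the next return. If both thin the same Poisson process, the renewal process contains every point of the original one. This proves~\eqref{GapUpper}.

The Kallianpur--Robbins theorem~\cite{KR} states that $(\log t)^{-1}\int_0^te^{-\|B_u\|^2/2}du$ converges in law to an exponential variable of mean one. Consequently, for fixed $\eta>0$,
\begin{equation}\label{KRlimit}
\overline H(e^{\eta/\nu})\to\log(1+\eta)\quad\text{as }\nu\to0.
\end{equation}

\textit{Inequality~\eqref{GapLower} for $\chi=1$.} The Laplace transform $\hat g(\zeta)=\nu\int_0^\infty e^{-x}(\zeta+x)^{-1}dx$ is a Stieltjes function. A nonzero function is Stieltjes if and only if its reciprocal is a complete Bernstein function~\cite[Theorem~7.3]{SSV}. Hence $\hat g/(1+\hat g)=1/(1+1/\hat g)$ is Stieltjes. Its limits at zero and infinity are~$1$ and~$0$, so it is the Laplace transform of a mixture of exponential laws. This mixture has renewal density~$g$ and a nonincreasing hazard rate~$h$.

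The age of this renewal process at time~$t$ is at most~$t$, so $h(t)\le g(t)$. Decomposing at the last renewal gives
\begin{equation}\label{LastRenewal}
1=e^{-H(t)}+\int_0^tg(u)e^{-H(t-u)}du\ge e^{-H(t)}\bigl(1+\nu\log(1+t)\bigr).
\end{equation}

Let~$f$ be the subprobability density of the first point in~$D$ when points occur at the rate~$\phi(\|B_t\|)$. By~\eqref{Gauss} and the strong Markov property,
\begin{equation*}
g(t)\le f(t)+\int_0^tf(u)g(t-u)\,du,\qquad t\in D.
\end{equation*}
Let~$e(t)$ be the probability that the renewal process started at~$t$ has no later point in~$D$. Decomposition at its last point in~$D$, used twice, gives
\begin{align*}
1-v_h(D)=\int_Dg(t)e(t)\,dt
&\le\int_Df(u)\Bigl(e(u)+\int_{D\cap(u,\infty)}g(t-u)e(t)\,dt\Bigr)du\\
&=\int_Df(u)\,du=1-V_B(D).
\end{align*}
Take $\underline h(t)=h(R+t)$. When both use the same Poisson points, a relay with hazard~$h$ and input~$-R$ fires whenever one with hazard~$\underline h$ and input~$0$ does. The reason is that the age of the first never exceeds that of the second by more than~$R$. Thus
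\begin{equation*}
V_X(D)=V_B(D+R)\le v_h(D+R)\le v_{\underline h}(D).
\end{equation*}
By~\eqref{LastRenewal}, $\underline H(e^{\eta/\nu})\ge\log(1+\eta)-\nu R$. Together with~\eqref{KRlimit} and $\beta_1=\log(1+\gamma_1)$, this gives~\eqref{Budget}.

\medskip\noindent Step II: \textit{Unfolding the delay.} Let \textit{level}~$n\ge0$ denote station~$b$ for even~$n$ and station~$a$ for odd~$n$. Local time~$t$ on level~$n$ means real time $t+(n-1)\tau$. A departure from level~$n-1$ is then detected on level~$n$ at the same local time. Exchanging~$a$ and~$b$ gives a second such chain.

Take deterministic intervals $I_n=[c_n,c_n+\tau)$ with $0=c_0\le c_1\le\cdots$. Let~$A_n$ be the set of departures of level~$n$ with local time in~$I_n$. Thus~$A_0$ is a Poisson process of rate~$\nu$ on~$I_0$. When~$I_n$ begins, the history of the link already determines~$A_{n-1}$ and all detection times of level~$n$ in~$I_n$. We cut~$I_n$ at these times and apply step~I successively to the pieces, in two settings.

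In the \textit{upper setting}, all $c_n=0$, and the control is arbitrary if $\chi=0$ and holding if $\chi=1$. We fix its seeds. Given the history at the start of a piece, the error on that piece is~$B+z$ with~$z$ as in~\eqref{GapUpper}. Let~$F_n(A)$ be the set of firings in~$I_n$ of a relay with hazard~$\overline h$ and input $A\cup\{0\}$. These relays are independent of each other and of the link. Multiplying~\eqref{GapUpper} over the pieces gives, for every Borel set~$D$,
\begin{equation}\label{OneLevel}
\Pr\{A_n\cap D=\emptyset\}\ge\Pr\{F_n(A_{n-1})\cap D=\emptyset\}.
\end{equation}

In the \textit{lower setting}, the control is~\eqref{HoldLaw} or~\eqref{DitherLaw}. Now~$F_n(A)$ is the set of firings in~$I_n$ of a relay with hazard~$\underline h$ and input $A\cap I_n$. Ignore the departures before the first detection in~$I_n$. Lemma~\ref{Regeneration} and~\eqref{GapLower} bound the void probability from above by that of a relay whose input consists of all detections in~$I_n$. By~\eqref{Additive}, reducing this input to $A_{n-1}\cap I_n$ only removes firings. Hence~\eqref{OneLevel} holds with the inequality reversed.

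In either setting, let~$\tilde A_0$ be an independent Poisson process of rate~$\nu$ on~$I_0$, and put $\tilde A_n=F_n(\tilde A_{n-1})$. By~\eqref{Additive}, $F_n(A)$ misses~$D$ exactly when~$F_n(\emptyset)$ misses~$D$ and~$A$ misses the set
\begin{equation*}
\{t:F_n(\{t\})\cap D\ne\emptyset\}.
\end{equation*}
Condition on~$F_n$ and argue by induction on~$n$. In the upper setting we obtain $\Pr\{A_n\cap D=\emptyset\}\ge\Pr\{\tilde A_n\cap D=\emptyset\}$ for all~$D$, and in the lower setting we obtain the reverse. The mean size of a finite random set is the increasing limit of the sums of its hitting probabilities over dyadic partitions. Therefore
\begin{equation}\label{Comparison}
\E|A_n|\le\E|\tilde A_n|\quad\text{(upper setting)},\qquad
\E|A_n|\ge\E|\tilde A_n|\quad\text{(lower setting)}.
\end{equation}

\medskip
We next study independent relays with a common hazard, placed on levels $0,1,2,\ldots$, where the firings of each level are the inputs of the next. The \textit{cascade} of a firing consists of that firing and all those it causes in the absence of other refreshes. By~\eqref{Additive}, these firings still occur when other refreshes are present. A cascade \textit{reaches} level~$n$ when it gives that level an input. Let~$P(n,t)$ be the probability that the cascade of a firing of level~$0$ reaches level~$n$ within time~$t$.

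We also define the \textit{$s$-avalanche}. Each level carries a barrier, initially infinite, and level~$0$ fires first. When level~$k$ fires, level~$k+1$ is reached and gets a new barrier, which is an independent exponential variable of mean one. The barrier of level~$k$ is replaced by another such variable if $\chi=1$, and is increased by one such variable if $\chi=0$. Then the level with the smallest barrier fires, provided that this barrier is at most~$s$.

To study finitely many levels, we forbid the levels~$\ge N$ to fire. These truncations are consistent with each other. The number of firings of a level between two inputs is dominated by a Poisson or geometric variable of mean at most~$e^s$. Hence the truncated avalanche has a number of firings with finite moments. We need the following five facts.

\begin{enumerate}
\item[P-1)] The $s$-avalanche reaches level~$n$ with probability~$p_n(s)$. If $s<\beta$, its mean numbers of firings on the successive levels are summable.
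\begin{proof}
Given the course of the $s$-avalanche, its finite barriers exceed~$s$ by independent exponential variables. They belong to the levels from~$1-\chi$ to the highest level reached. As~$s$ increases, each of these levels therefore fires at unit rate. Such a firing starts a shifted independent copy of the $s$-avalanche, because barriers above~$s$ act as infinite ones. Level~$k$ has a finite barrier while level~$n>k$ is unreached with probability $p_k-p_n$. This gives~\eqref{ODE}.

Put $S=\sum_{n\ge1}p_n$. In the same way, the mean number~$\Phi_N$ of firings below level~$N$ satisfies $\Phi_N(0)=1$ and
\begin{equation*}
\Phi_N'=\sum_{k=1-\chi}^{N-1}p_k\Phi_{N-k}\le(1+S)\Phi_N.
\end{equation*}
So~$\Phi_N(s)$ is bounded in~$N$ when $s<\beta$.
\end{proof}

\item[P-2)] The bounds~\eqref{Numbers} hold, and $\sup_nnp_n(s)=\infty$ for $s>\beta$.
\begin{proof}
Let $S_N=\sum_{n=1}^Np_n$ and $Q_N=\sum_{n=1}^Np_n^2$, so that $1\le Q_N\le S_N$ and $S_N(0)=1$. Summing~\eqref{ODE} gives
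\begin{equation}\label{Moment}
S_N'=\tfrac12\bigl(S_N^2+Q_N\bigr)+\chi(S_N-Q_N)-\Omega_N,
\end{equation}
where
\begin{equation*}
0\le\Omega_N=\sum_{\substack{1\le k,l\le N\\k+l>N}}p_kp_l\le2S_N\sum_{N/2<k\le N}p_k.
\end{equation*}
Dropping~$\Omega_N$ bounds~$S_N'$ above by $(S_N^2+S_N)/2$ if $\chi=0$, and by $(S_N^2+2S_N-1)/2$ if $\chi=1$. On compact subsets of~$[0,\beta)$, $\Omega_N\to0$ uniformly. Passing to the limit in the integrated form of~\eqref{Moment} bounds~$S'$ below by $(S^2+1)/2$ if $\chi=0$, and by $(S^2+S)/2$ if $\chi=1$. The blow-up times of these four scalar equations give
\begin{equation*}
2\log2\le\beta_0\le\pi/2,\qquad\sqrt2\log(1+\sqrt2)\le\beta_1\le2\log2,
\end{equation*}
which is~\eqref{Numbers}.

Suppose that $np_n(s)\le C$ for all~$n$. Then $\Omega_N\le2CS_N$ on~$[0,s]$, so $S_N'\ge S_N^2/4$ once $S_N\ge8C$. Since~$S_N(s)$ is finite, $S_N(s')\le\max\{8C,4/(s-s')\}$ for every $s'<s$. Hence $s\le\beta$.
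\end{proof}

\item[P-3)] Fix~$s$ and~$N$, and run the cascade of a firing of level~$0$ for the time~$H^{-1}(s)$. As $\nu\to0$, its probability of reaching level~$N$ and its mean number of firings on each level below~$N$ converge to those of the $s$-avalanche, uniformly in the hazard.
\begin{proof}
The cascade can be generated with the barrier rules of the avalanche. A level with barrier~$x$ fires when its age reaches its \textit{clock}~$H^{-1}(x)$. Use the same exponential variables for both processes. The truncated avalanche has a finite number~$M$ of firings, and its finite barrier values are almost surely distinct and different from~$s$. By~\eqref{Slow}, for small~$\nu$ any two of the corresponding clocks, including~$H^{-1}(s)$, differ by a factor larger than $2M+2$.

Suppose that the two processes agree up to some firing, and consider a level whose current clock is~$\zeta<\infty$. Every firing since its last refresh had a smaller clock. The time between consecutive firings is at most the clock of the later one. So the age of this level is below~$\zeta/2$, and its remaining time lies in $(\zeta/2,\zeta]$. It follows that the smallest barrier fires next.

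By induction the~$M$ firings agree. They all occur before~$H^{-1}(s)$, and the next firing has a clock exceeding this time. Thus the processes coincide with probability tending to one. The Poisson or geometric domination noted above also applies to the cascade, and it gives uniform integrability.
\end{proof}

\item[P-4)] Let $s<\beta$. Let~$m_j$ be the mean number of firings of level~$j$ caused within time~$H^{-1}(s)$ by one input to level~$1$. Then $\sum_{j\ge1}m_j\le C$ for small~$\nu$ and every hazard.
\begin{proof}
By~\eqref{Additive} and the independence of the levels, $m_{j+k}\le m_jm_k$. Also $m_1\le e^s$. By (P-1) and (P-3), there is a fixed~$j$ with $m_j\le1/2$ for all small~$\nu$.
\end{proof}

\item[P-5)] Let $s>\beta$. There is $q>0$ such that $P\bigl(2\lceil\nu^{-3}\rceil,H^{-1}(s)\bigr)\ge q$ for small~$\nu$ and every hazard.
\begin{proof}
We first show how to lengthen a cascade. Suppose that $P(n,t)\ge q$, and let $d\ge1$ be an integer. Put $t_0=t$, and for $1\le j\le d$ define
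\begin{equation*}
H(t_j')=H(t_{j-1})+2/n,\qquad t_j=2t_j'.
\end{equation*}
In trial~$j$, take the earliest Poisson point~$(u,y)$ on the levels $\lceil n/2\rceil,\ldots,n$ with $t_{j-1}<u\le t_j'$ and $y<h(u)$. The mean number of such points is at least one. The trial succeeds if the point exists and its cascade advances~$n$ levels within time~$t$. This has probability at least $(1-e^{-1})q\ge q/2$, and depends only on the points in $(t_{j-1},t_j]$.

If the original cascade, started at time zero, reaches level~$n$ by time~$t$, then each selected point does fire, because its level has age at most~$u$. By independence and~\eqref{Slow},
\begin{equation*}
P\bigl(\lceil3n/2\rceil,t_d\bigr)\ge P(n,t)\bigl(1-e^{-dq/2}\bigr),\qquad
H(t_d)\le H(t)+d\Bigl(\frac2n+2\nu\Bigr).
\end{equation*}

Let $s_1=(\beta+s)/2$. By (P-2), we can fix~$n_0$ so that $q=p_{n_0}(s_1)/4$ satisfies $72/(qn_0)<s-s_1$. By (P-3), $P(n_0,H^{-1}(s_1))\ge2q$ for small~$\nu$. Lengthen the cascade repeatedly, with $d=\lceil2(k+2)/q\rceil$ in round $k=0,1,\ldots$. Since $\sum_ke^{-k-2}<1/2$, the probability stays above~$q$. Level $2\lceil\nu^{-3}\rceil$ is passed after $O(\log(1/\nu))$ rounds. Over these rounds~$H$ increases by at most
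\begin{equation*}
\sum_k\frac{3(k+2)}q\Bigl(\frac2{n_0}\Bigl(\frac23\Bigr)^k+2\nu\Bigr)
\le\frac{72}{qn_0}+O\bigl(\nu\log^2(1/\nu)\bigr),
\end{equation*}
which is less than $s-s_1$ for small~$\nu$.
\end{proof}
\end{enumerate}

\medskip\noindent Step III: \textit{Proof of~\eqref{Upper}.} Work in the upper setting, and take~$m_j$ from (P-4) with $h=\overline h$ and $s=s_-$. Divide~$[0,\tau)$ into at most $2\tau/K_-$ windows of length at most~$K_-$. Give every level an extra input at the start of each window. This only adds firings, and it makes earlier refreshes irrelevant.

In one window, the firings of level~$n$ are then caused by the extra inputs to levels $1,\ldots,n$ or by the points of~$\tilde A_0$ in that window. By~\eqref{Budget}, \eqref{Comparison}, and (P-4),
\begin{equation}\label{LevelMean}
\E|A_n|\le\frac{2\tau}{K_-}\bigl(C+\nu K_-m_n\bigr),\qquad n\ge1.
\end{equation}
Every detection in~$[0,T]$ comes from a level $n\le T/\tau$ of one of the two chains. Summing gives
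\begin{equation*}
J(T)\le4CT/K_-+(2+4C)\nu\tau.
\end{equation*}
If $T\ge\tau^2$, then $\tau\le T/K_-$. Since $K_-/L_-\to\infty$, \eqref{Upper} follows.

\medskip\noindent Step IV: \textit{Proof of~\eqref{Collapse}.} By (P-4), there is $n\le CK_-+1$ with $m_n\le1/K_-$. Put $\Delta=(n+1)\tau$, and let $\theta\ge0$ be a stopping time. On $\{\theta<\infty\}$, restart both chains with level~$0$ occupying $(\theta,\theta+\tau]$. The departures in that period are subsets of Poisson processes of rate~$\nu$ that are independent of the history at~$\theta$. So step~II and~\eqref{LevelMean} apply conditionally on this history. In particular, the number~$M$ of photons in flight at time $\theta+\Delta$ has conditional mean at most $4(C+1)\tau/K_-$.

We bound from below the probability that no departure occurs in the following time~$T$. Until a departure occurs, only these~$M$ photons are detected, and the stations evolve independently. Cut the time axis of each station at its detections and at $\theta+\Delta+kK_-$, for $0\le k\le\lceil\tau/K_-\rceil$. There are at most $M+4\tau/K_-$ pieces of length at most~$K_-$, and two final pieces of length at most~$T$. By~\eqref{GapUpper}, a piece of length~$t$ is void with conditional probability at least $e^{-\overline H(t)}$. The product of these bounds is at least
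\begin{equation*}
e^{-s_-(M+4\tau/K_-)}(1+T)^{-4\nu}.
\end{equation*}
By Jensen's inequality, its mean given the history at~$\theta$ is at least
\begin{equation*}
\varepsilon=e^{-C'\tau/K_-}(1+T)^{-4\nu}.
\end{equation*}

Let $\theta_0=0$, and let~$\theta_{k+1}$ be the first departure after $\theta_k+\Delta$. Then $\Pr\{\theta_k\le T\}\le(1-\varepsilon)^k$. The intervals $[\theta_k,\theta_k+\Delta]$ cover all departures after time zero, and each contains a conditional mean of at most $1+2\nu\Delta$ of them. Hence
\begin{equation*}
J(T)\le2\nu\tau+(1+2\nu\Delta)/\varepsilon\le\tau^3/\varepsilon.
\end{equation*}
For small~$\nu$ and all $\tau\ge L_+$, we have $3\log\tau+C'\tau/K_-\le\tau/L_-$. This proves~\eqref{Collapse}.

\medskip\noindent Step V: \textit{Proof of~\eqref{Lower}.} Work in the lower setting, with $h=\underline h$. Put $n=\lceil\nu^{-3}\rceil$, $s'=(\beta+s_+)/2$, and $\ell_0=H^{-1}(s')$. By (P-5), $P(2n,\ell_0)\ge q$. Also $\nu\ell_0\ge s'>1$, because $h\le\nu$. Fix an integer~$d$ with $(1-q/2)^d\le16^{-16}$.

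By~\eqref{Slow} and~\eqref{Budget}, $H(K_+)-H(6d\ell_0)\ge(s_+-s')/2$ for small~$\nu$. Since $\log K_+=O(1/\nu)$, some $t\in[6d\ell_0,K_+]$ satisfies $th(t)\ge\nu^2$. With $\ell=t/3$ we get
\begin{equation}\label{Scale}
3\ell\le K_+,\qquad\frac{\ell}{2d}\ge\ell_0,\qquad
nh(3\ell)\frac{\ell}{2d}\ge1,\qquad\nu\frac{\ell}{2d}\ge1.
\end{equation}
Since $\tau\ge L_+$, we may assume that $\tau/\ell\ge33$. Put $W=\lfloor2\tau/\ell\rfloor-5$.

\textit{The cells.} Group the levels into bands $\mathscr B_m=\{mn+1,\ldots,(m+1)n\}$, $m\ge0$, and choose $c_k=3m\ell/2$ for $k\in\mathscr B_m$. Realize~$\tilde A_0$ as the times in~$I_0$ of the Poisson points of level~$0$ with $y<\nu$. A \textit{cell} is a pair of integers~$(m,j)$ with $m\ge0$ and $0\le2j-3m\le W$. Its row is~$m$, its slot is $[j\ell,(j+1)\ell)$, and its predecessors are $(m-1,j-1)$ and $(m-1,j-2)$. For $k\in\mathscr B_m$, the interval~$I_k$ contains all slots of rows~$m$ and~$m+1$, and~$I_0$ contains those of row~$0$.

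A \textit{starter} of the cell~$(m,j)$ is a Poisson point in its slot of the following kind. If $m\ge1$, the point lies on a level of~$\mathscr B_{m-1}$ and has $y<h(3\ell)$. If $m=0$, it lies on level~$0$ and has $y<\nu$. The cell is \textit{open} if the cascade of some starter reaches level $(m+1)n$ within the slot, and \textit{closed} otherwise.

Divide the slot into~$d$ equal parts, and in each part try the earliest starter of its first half. By~\eqref{Scale}, these trials are independent and each succeeds with probability at least~$q/2$. So a cell is closed with probability at most~$16^{-16}$. Cells whose rows have the same parity depend on disjoint sets of Poisson points, and are independent.

Call the cell \textit{lit} if~$\tilde A_k$ meets its slot for every~$k$ with $mn\le k<(m+1)n$. An open cell in row~$0$ is lit, since $h\le\nu$ ensures that any level-$0$ firing of its cascade belongs to~$\tilde A_0$. An open cell with a lit predecessor is also lit. Indeed, all levels of~$\mathscr B_{m-1}$ then have age below~$3\ell$ throughout its slot, so every starter fires.

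\textit{The contour estimate.} Give each cell the coordinates~$(z,m)$, where $z=2j-3m$. Its predecessors are then $(z\pm1,m-1)$. We claim that a cell with $8\le z\le W-8$ and $m\le2^W$ is lit with probability at least~$1/2$.

Suppose that it is open but not lit. Let~$\mathscr C$ be the set of cells from which it can be reached by a directed path of open cells. This set misses row~$0$. Surround each cell of~$\mathscr C$ by the closed diamond of $\ell^1$-radius one. Traverse the outer boundary of their union counterclockwise, with~$m$ pointing upward. Across each edge traversed to the right lies a predecessor of a cell of~$\mathscr C$. This predecessor is a closed cell, unless the edge touches one of the walls $z=-1$ and $z=W+1$.

Cut the boundary at its top vertex and at its visits to the walls. If there are no such visits, keep the whole circuit. Otherwise, one of the resulting arcs runs from the top to the right wall, from the left wall to the top, or from the left wall to the right wall. Keep that arc.

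If the path we keep has~$k$ edges, at least~$k/2$ of them go to the right. At most two touch a wall, and in that case $k\ge8$. A closed cell accounts for at most two rightward edges. So the path determines at least~$k/8$ closed cells, and at least~$k/16$ of them lie in rows of the same parity. A given path therefore occurs with probability at most~$16^{-k}$. Counting paths, we find that the cell is unlit with probability at most
\begin{equation*}
16^{-16}+2\sum_{k\ge4}4^k16^{-k}+(m+2)\sum_{k\ge W}4^k16^{-k}<\frac12.
\end{equation*}

\textit{The photon count.} Each row has at least $(W-16)/2$ cells with $8\le z\le W-8$, and their slots are disjoint. By the claim and~\eqref{Comparison},
\begin{equation*}
\E|A_k|\ge\frac{W-16}4\ge\frac{\tau}{3\ell}\ge\frac{\tau}{K_+},\qquad0\le k\le2^W.
\end{equation*}
The sets~$A_k$ correspond to disjoint intervals of real time. Since $c_k\le k\tau$, the photons of~$A_k$ are detected by time $2(k+1)\tau$. Finally, $2^W\ge\exp(\tau/L_+)$. For $2\tau\le T\le\exp(\tau/L_+)$ we conclude that
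\begin{equation*}
J(T)\ge\Bigl\lfloor\frac T{2\tau}\Bigr\rfloor\frac{\tau}{K_+}\ge\frac T{4K_+}\ge\frac T{L_+}.
\end{equation*}
This is~\eqref{Lower}, and the theorem is proved.\qed

\end{document}
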